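# Iterative Teaching of Deep ReLU Networks in Polynomial Time by Label Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study label synthesis teaching, in which inputs are drawn at random and a teacher chooses only their labels. Existing global guarantees for this protocol require a convex learner. We prove one for a deep ReLU residual network that starts from small random weights and trains all its parameters by plain SGD. The target can be any ReLU residual network with polynomially bounded weights, two fewer layers and $2d+1$ fewer channels, where $d$ is the input dimension. On Gaussian inputs, soft labels teach it to accuracy $\epsilon$, uniformly on a cube that holds almost all inputs, in $\mathrm{poly}(N)\log(1/\epsilon)$ iterations. Here $N$ is the number of neurons, and the degree of the polynomial does not depend on the depth. One-hot labels suffice to teach any Boolean circuit, so the functions that are teachable in polynomial time are exactly those in P/poly. If one-way functions exist, no efficient black-box teacher can do the same.

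## 1 Introduction

Machine teaching [1] asks how an informed teacher should design data for a learner. In iterative machine teaching [2, 3], the learner runs a gradient method and the teacher supplies one example per update. The number of updates needed to reach the target is the *iterative teaching dimension*.

Liu, Liu, Wang, Paull, Schölkopf and Weller [4] introduced label synthesis teaching (LAST), where inputs are sampled as in SGD and the teacher picks the labels. They were motivated by distillation and label smoothing, which suggest that ground truth labels need not be the best supervision for a neural network. Their global theorems on exponential teachability assume a convex loss, and for neural learners they give a heuristic supported by experiments. They list weaker assumptions on the learner as an open problem. They also ask what a teacher gains from knowing the target, since exponential rates are possible without it in the convex case.

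Both questions are part of a larger one: *how much of what a deep network can represent can it be taught efficiently through labels?* There are good reasons to expect a restrictive answer. A label only rescales the gradient at an input that the teacher did not choose. A neuron that stops firing receives no gradient, and gradients can vanish or explode exponentially with depth. With ground truth labels, the task is cryptographically hard.

We show that, for residual ReLU networks, labels can teach essentially everything that fits in the learner.

- **Soft labels** teach every slightly smaller network at an exponential rate, with constants polynomial in width and depth (Theorem 1). The target may be degenerate and may have an exponentially large Lipschitz constant.
- **One-hot labels** teach every Boolean circuit in polynomially many iterations (Theorem 2 and Corollary 1). The learner receives a single bit per input.
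- **Knowing the target** separates polynomial from superpolynomial teaching time, if one-way functions exist (Corollary 2).

The teacher is the greedy teacher of [4], aimed at a moving waypoint. The main new ingredient is the route of the waypoints. Along it, the Fisher information modulo rescaling is bounded below by an inverse polynomial. We achieve this by reserving a thin slab of rare inputs as a test mode, much as hardware designers do for chips. On the slab, the random initial weights act as addresses that switch on chosen pairs of neurons. The weights that compute the target elsewhere do not disturb this mechanism.

## 2 Related Work

**Machine teaching.** The convergence analyses of [2, 3, 4] rely on convexity or on local conditions near the target. Later work connects teaching to optimal control [5], synthesizes inputs [6], or teaches functional gradient learners [7]. We know of no earlier polynomial bound on the iterative teaching dimension of general deep networks.

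**Learning with richer supervision.** Circuits become learnable when intermediate results are supplied as lessons [8], as extra tokens [9, 10], or as auxiliary labels. The closest result is due to Daniely [11], who learns circuits with a residual network from many auxiliary labels per example, training one layer at a time. Distillation curricula provably accelerate the learning of sparse parities by two-layer networks [12, 13]. Gradient descent can also emulate other learning algorithms on specially built networks [14, 15]. We use one output, a random initialization and joint training of all layers. In exchange, our teacher sees the learner's weights, as in [4].

**Steering and identifiability.** Labels are treated as control inputs in [16], and invariant sets of training are studied by geometric control in [17]. Experiments show that apparently unrelated data can transmit behavior [18, 19]. Nonsingularity of the Fisher information is known for shallow sigmoid networks [20] and deep tanh networks [21]. Our quantitative bound borrows from [22, 23] the idea of reading a ReLU weight at the intersection of two neuron boundaries. We also use the conservation law of [24], and the fact that max gates are nonexpansive, which underlies Lipschitz architectures [25].

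## 3 Label Synthesis for Deep Learners

**Teaching protocol.** The learner is a residual network of width $n$ and depth $L$, with one matrix per block as in [26]. For $x\in\mathbb R^d$, it computes

$$h_0=(x,0)\in\mathbb R^n,\quad z_l=W_lh_{l-1}+b_l,\quad h_l=h_{l-1}+\mathrm{ReLU}(z_l),\quad f(x;w)=\frac{a^\top h_L}{\sqrt n}.\tag{1}$$

The coordinates of $h_l$ are called *channels*. We discard the columns of $W_1$ that multiply zeros. All remaining parameters $w=(W_l,b_l,a)$ are trained by SGD on the logistic loss:

$$w^{t+1}=w^t+\eta\,\big(y^t-\mathrm{sig}(f(x^t;w^t))\big)\,\nabla_wf(x^t;w^t).\tag{2}$$

Here $\mathrm{sig}$ is the logistic function and $\mathrm{ReLU}'(0)=0$. The teacher sees $w^t$ and $x^t$, but no future input. It returns a soft label $y^t\in[0,1]$ or a one-hot label $y^t\in\{0,1\}$.

Let $N=nL$ and fix any constant $\kappa\ge3$. Implicit constants depend only on $\kappa$, and $N$ is sufficiently large in terms of $\kappa$. We assume the following.

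- **Size.** $L\ge3$, $n\ge3d+1$, and $d\ge C_0\log N$ for an absolute constant $C_0$.
- **Initialization.** The entries of each $W_l$ are independent $\mathcal N(0,\alpha^2/d)$, where $N^{-\kappa}\le\alpha\le N^{-3}$. Biases are zero, and $a^0$ has independent uniform signs. The residual branches thus start near zero, in the spirit of [27].
- **Inputs.** They are drawn independently from a law $\mu$ with $\mu\ge N^{-\kappa}\gamma$ and $\mu(\|x\|>N)\le e^{-N}$, where $\gamma=\mathcal N(0,I_d)$. This covers Gaussian data. It also covers arbitrary data in $[-1,1]^d$ mixed with a fraction $N^{-\kappa}$ of Gaussian inputs.

**Teaching objective.** A *target* $F$ is any network of the form (1) with width $n-2d-1$, depth $L-2$, and parameters at most $N^\kappa$ in absolute value. A general feedforward ReLU network can be put in the form (1) by giving each unit its own channel. We measure the error uniformly on

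$$\mathcal Q=[-\tau/2,\tau/2]^d,\qquad \tau=4\sqrt{\log N}.$$

This cube contains $[-1,1]^d$ and has Gaussian measure at least $1-1/N$.

### 3.1 A Route to the Target

Index neurons by $v=(l,i)$, the layer and the channel. Stack their preactivations in $z\in\mathbb R^N$ and put $r=\mathrm{ReLU}(z)$. Then

$$z=Ax+b+Br,\qquad \sqrt n\,f=a_{[d]}^\top x+c^\top r.\tag{3}$$

Here $A_{(l,i)}$ holds the first $d$ entries of row $i$ of $W_l$, $a_{[d]}$ holds the first $d$ entries of $a$, and $c_{(l,i)}=a_i$. The entry $B_{(l,i),(k,j)}$ equals $W_l[i,j]$ if $k<l$ and zero otherwise. The *gain* of a network is

$$\Gamma=\max\{\|(I-BD)^{-1}\|: D\text{ diagonal},\ 0\le D\le I\}.$$

**Removing the scaling symmetry.** Put $s_i=a_i/a_i^0$ for $i>d$, put $s_i=1$ for $i\le d$, and let $\Sigma=\mathrm{diag}(s)$. When all $s_i$ are positive, define

$$\Pi(w)=(\Sigma W_l\Sigma^{-1},\ \Sigma b_l,\ \Sigma^{-1}a).$$

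This map preserves $f$ and the signs of all preactivations. Its values lie in the affine space $\Theta=\{w:a_i=a_i^0\text{ for }i>d\}$. We write $\nabla_\theta$ for gradients within $\Theta$, and set $G(w)=\Pi'(w)\Pi'(w)^\top$.

**Good initializations.** Let $g_v=A_v^0/\alpha$. We call $w^0$ *good* if:

1. The Gram matrix of the vectors $g_v$ and $e_1$ is within $0.01$ of the identity in every entry.
2. Every entry of every $W_l^0$ is at most $\alpha$ in absolute value.
3. Both signs occur in $a^0$.
4. The matrix with rows $g_{(1,d+j)}-g_{(1,2d+1)}$, $1\le j\le d$, has an inverse of norm at most $N^4$.

**The route.** It consists of the segments $[\theta_0,\theta_1]$ and $[\theta_1,\theta_2]$, where $\theta_0=w^0$. To obtain $\theta_1$, set all biases to $-\alpha\tau$ and all weight columns beyond the first $d$ to zero.

To describe $\theta_2$, write

$$\zeta_v(x)=\langle g_v,x\rangle-\tau,\qquad \chi(x)=x_1+\tau.$$

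Call channels $1,\dots,d$ *input* channels, channels $d+1,\dots,2d+1$ *copy* channels, and the rest *work* channels. Modify $\theta_1$ as follows.

- **First layer.** Add $\chi$ to the preactivations in copy channels and $-\chi$ to the others. The copy preactivations $q_j=\alpha\zeta_{(1,j)}+\chi$ form a basis of the affine functions of $x$.
- **Work neurons.** Identify the neurons in work channels and layers $2,\dots,L-1$ with those of $F$. On the work columns of such a neuron $v$, place the weights with which its counterpart reads earlier neurons. On its copy columns, place the coordinates of $A^F_vx+b^F_v-\alpha\zeta_v$ in the basis $(q_j)$.
- **Output neurons.** Pick two last-layer neurons with readout weights $+1$ and $-1$. Fill their work and copy columns in the same way, so that on $\mathcal Q$ their preactivations are $\pm(\sqrt nF-a^{0\top}h_{L-1})$.
- **Idle neurons.** Give each remaining neuron the weight $-2N^{-2}$ on column $2d+1$.

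**Proposition 1 (Route).** *The initialization is good with probability at least $1-1/N$. If it is good, then for every target $F$, the route has norm $N^{O(1)}$ and $f(\cdot;\theta_2)=F$ on $\mathcal Q$. If also $\Gamma(F)\le N^\kappa$, then the gain is $N^{O(1)}$ along the route.*

The next statement is the core of the paper. It says that near the route, random inputs regularly offer the teacher a useful step in any desired direction.

**Proposition 2 (Uniform conditioning).** *There is $K=N^{O(1)}$ with the following property. Take a good initialization, any target, any $\theta\in\Theta$ within $1/K$ of the route, and any vector $\xi$ tangent to $\Theta$. Let $\mathcal U(\theta,\xi)$ be the set of inputs $x$ such that*

$$\|x\|\le N,\quad x_1<-\tau/2,\quad |f(x;\theta)|\le\log N,\quad \|\nabla_\theta f\|\le K,\quad |\langle\xi,\nabla_\theta f\rangle|\ge\|\xi\|/K.$$

*Then $\gamma(\mathcal U(\theta,\xi))\ge1/K$. In particular, $\mathbb E_\gamma[\nabla_\theta f\,\nabla_\theta f^\top]\succeq K^{-3}I$. If $\Gamma(F)\le N^\kappa$, then $\|\nabla_\theta f(x;\theta)\|\le K$ for all $\|x\|\le N$.*

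### 3.2 Greedy Teaching with Waypoints

Given a radius $\rho\le1/K$, place waypoints $\vartheta_0=\theta_0,\dots,\vartheta_J=\theta_2$ along the route, with consecutive ones at most $\rho/4$ apart. The soft teacher also uses a step parameter $\nu$.

> **Algorithm 1 (Greedy LAST with waypoints).** Start with $j=0$. In iteration $t$:
>
> 1. Let $\theta=\Pi(w^t)$. While $j<J$ and $\|\theta-\vartheta_j\|\le\rho/4$, increase $j$. Put $e=\theta-\vartheta_j$.
> 2. Receive $x^t$. Call it *useful* if $x^t\in\mathcal U(\theta,G(w^t)e)$.
> 3. The one-hot candidates are $0$ and $1$. The soft candidates are $\mathrm{sig}(f(x^t;w^t))\pm\nu\|e\|/\eta$ if $x^t$ is useful, and $\mathrm{sig}(f(x^t;w^t))$ alone otherwise.
> 4. Return the candidate that minimizes $\|\Pi(w^{t+1})-\vartheta_j\|$.

The route is computed by linear algebra. Each iteration then costs the teacher a constant multiple of the arithmetic in one SGD step.

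### 3.3 Theoretical Guarantees

In both theorems, the initialization is any good one, the randomness comes from the inputs, and $C$ depends only on $\kappa$. The proofs specify $\rho$ and $\nu$.

**Theorem 1 (Exponential teachability at any depth).** *For every target $F$ and every learning rate $\eta\ge N^{-\kappa}$, the soft teacher achieves*

$$\mathbb E\,\sup_{x\in\mathcal Q}|f(x;w^T)-F(x)|^2\le\exp\big(N^C-T/N^C\big)\qquad\text{for all }T.$$

*Hence $N^{O(1)}\log(2/\epsilon)$ iterations suffice for error $\epsilon\in(0,1)$. Every label is within $1/(2N)$ of the learner's prediction, and equals that prediction whenever $x^t\in\mathcal Q$.*

**Theorem 2 (Teachability with one-hot labels).** *Let $\Gamma(F)\le N^\kappa$, $\epsilon\in(0,1)$, $0<\eta\le\epsilon^2N^{-2C}$ and $T=\lceil N^C/\eta\rceil$. With probability at least $1-2Te^{-N}$, the one-hot teacher achieves*

$$\sup_{x\in\mathcal Q}|f(x;w^T)-F(x)|\le\epsilon\qquad\text{and}\qquad\|w^T\|\le N^{O(1)}.$$

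Circuits of any depth satisfy the gain condition. We use binary OR gates and free negations. Call a family $\phi_d:\{\pm1\}^d\to\{\pm1\}$ *polynomially teachable* if, for all large $d$, some learner above and some one-hot teacher achieve $\phi_d(x)f(x;w^T)\ge1/2$ on all of $\{\pm1\}^d$ with probability at least $1/2$. We require $N$, $T$ and $\|w^T\|$ to be polynomial in $d$.

**Corollary 1 (Teachable functions).** *Every circuit with at most $n-3d-1$ gates and depth at most $L-2$ can be taught in this sense with $N^{O(1)}$ one-hot labels, with probability at least $1-2/N$. A family is polynomially teachable if and only if it belongs to P/poly.*

**Remark 1 (Finite pools).** The protocol of [4] samples from a fixed pool. Both theorems hold there too, with probability at least $1-1/N$ over a pool of between $N^{C}$ and $e^{N/2}$ independent draws from $\mu$. One pool serves all targets.

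## 4 A Limit on Black-box Teaching

Consider a black-box teacher that can inspect the learner and query ground truth labels, but has no description of the target. This includes efficient forms of label smoothing, self-training and the black-box variant of LAST.

**Corollary 2 (Value of knowing the target).** *Suppose one-way functions exist. Then there is a class of Boolean functions that Algorithm 1 teaches with zero classification error in polynomially many iterations, but for which the following holds. No black-box teacher and learner that together run in polynomial time reach accuracy $0.51$ on the uniform cube, with probability at least $1/2$, for every function in the class.*

The hardness half is classical [28, 29, 30]. What Corollary 1 adds is that a teacher who knows the circuit overcomes it by changing nothing but the labels.

## 5 Additional Discussions

**Where the information travels.** Under the soft teacher, no input in $\mathcal Q$ ever produces a nonzero update. The learner nevertheless converges to $F$ on all of $\mathcal Q$. Tiny label changes on rare inputs can therefore install an arbitrary computation elsewhere. This is an extreme, provable analogue of the transfer observed in [18, 19].

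**Open problems.** Our polynomials have large degree, and we do not propose Algorithm 1 as a practical method. The optimal degree is unknown. The proof uses skip connections, small initial branches, a Gaussian component in the inputs and exact arithmetic. It would be useful to remove each of these. The most interesting question is whether a teacher who knows the target but never sees the learner's weights can be equally powerful.

## 6 Concluding Remarks

Label synthesis achieves exponential teachability for deep residual learners, from a random start and with polynomial constants. For these learners, an omniscient teacher closes the gap between the Boolean functions that can be represented efficiently and those that SGD can acquire efficiently. One label bit per random input is enough.

# Appendix

## A Proof of Proposition 1

**Initialization.** The $g_v$ are independent $\mathcal N(0,I_d/d)$. By Gaussian concentration and a union bound, conditions 1–3 fail with probability $O(N^2)e^{-\Omega(d)}$. This is at most $1/(2N)$ when $C_0$ is large.

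For condition 4, fix $j$ and condition on all vectors other than $g_{(1,d+j)}$. The distance from row $j$ to the span of the other rows is the absolute value of a Gaussian of variance $1/d$. It is below $N^{-3}$ with probability at most $\sqrt d\,N^{-3}$. So with probability at least $1-N^{-3/2}$, all $d$ distances exceed $N^{-3}$. Their reciprocals are the column norms of the inverse, which gives condition 4.

**Size.** The differences $q_{d+j}-q_{2d+1}$ equal $\alpha\langle g_{(1,d+j)}-g_{(1,2d+1)},x\rangle$. The function $q_{2d+1}$ has constant term $(1-\alpha)\tau\ge1$. By condition 4, the $q_j$ form a basis of the affine functions, and passing to this basis multiplies norms by at most $N^{O(1)}$. All weights in the construction are therefore $N^{O(1)}$.

**Correctness.** On $\mathcal Q$ we have $\chi\ge2$ and $\alpha|\zeta_v|\le N^{-2}$. In the first layer, the copy neurons output $q_j\ge1$ and the others are off.

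We claim that after each layer $1\le l\le L-1$, the input channels hold $x$ and the copy channels hold the $q_j$. We also claim that the work channels hold the summed ReLU outputs of the first $l-1$ layers of $F$. Suppose this holds after layer $l$. An idle neuron in layer $l+1$ then has preactivation $\alpha\zeta_v-2N^{-2}q_{2d+1}<0$. A work neuron has exactly the preactivation of its counterpart. The claims follow by induction.

Thus $\sqrt nF-a^{0\top}h_{L-1}$ is an affine function of $x$ plus a linear function of the work channels, and the output neurons can be set as described. Since $\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)=z$, we get $f=F$ on $\mathcal Q$.

**Gain.** On the first segment $\|B\|\le N\alpha$, so $\Gamma\le2$. On the second, order the neurons in three groups: first-layer and idle neurons, work neurons, and output neurons. The first group reads only neurons of the first group, and no neuron reads an output neuron. Hence $B$ is block triangular.

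The first diagonal block has entries at most $2N^{-2}$, so its norm is at most $2/N$. The second is $tB^F$ for some $t\in[0,1]$. The third is zero. The diagonal blocks of $I-BD$ therefore have inverses of norm at most $2$, $\Gamma(F)$ and $1$. The other blocks have norm $N^{O(1)}$. There are only three groups, so $\Gamma\le N^{O(1)}$. ∎

## B Proof of Proposition 2

Fix $R=N^{O(1)}$, with $R\ge N$, that bounds the norm of every point within distance $1$ of the route. Put $\delta=\alpha R^{-3}$. Let $\theta\in\Theta$ be within $\delta/(2N)$ of a point $\bar\theta$ of the route.

A *pattern* is a diagonal $0/1$ matrix $D$. We write $D+u$ for $D$ with neuron $u$ switched on. Define the affine functions

$$z^D=(I-BD)^{-1}(Ax+b),\qquad \Phi^D=a_{[d]}^\top x+c^\top Dz^D.$$

If $D$ marks the active neurons at $x$, then $\sqrt n\,\nabla_\theta f=\nabla_\theta\Phi^D$.

The derivative of $\Phi^D$ in $b$ is $c^\top D(I-BD)^{-1}$. Its derivative in a weight is an entry of this vector times a coordinate of some $h_l$, and its derivative in $a_i$ is $h_{L,i}$. Therefore

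$$\|\nabla_\theta f(x;\theta)\|\le N^{O(1)}\|(I-BD)^{-1}\|^2\qquad\text{whenever }\|x\|\le N,\ \|\theta\|\le R.\tag{4}$$

If $\Gamma(F)\le N^\kappa$, a Neumann series extends the gain bound of Proposition 1 to an inverse-polynomial neighborhood of the route. Then (4) gives the last assertion of Proposition 2. From now on we assume nothing about $\Gamma(F)$.

### B.1 Switching two neurons

On the first segment, the biases of $\bar\theta$ equal $-\alpha\lambda$ for some $\lambda\in[0,\tau]$. On the second segment, put $\lambda=\tau$. Extend the earlier notation by $\zeta_k(x)=\langle g_k,x\rangle-\lambda$. By construction, for $\|x\|\le N$ the preactivations at $\theta$ satisfy

$$\big|z_k-\alpha\zeta_k(x)-(Br)_k\big|\le|\chi(x)|+\delta.\tag{5}$$

The entries of $B$ are bounded by $2\alpha$ near the first segment and by $R$ near the second.

**Lemma 1.** *Let $u$ be a neuron and $v$ a neuron in the next layer. There are a set $\mathcal X\subseteq\{\|x\|\le N/2\}$ with $\gamma(\mathcal X)\ge\delta^3N^{-32}$ and four fixed shifts with the following properties. For each $x\in\mathcal X$, consider the four closed balls of radius $\delta$ around the shifts of $x$.*

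1. *Each ball lies within $1/(40N)$ of $x$.*
2. *The patterns on the balls are $D$, $D+u$, $D+v$ and $D+u+v$, for some $D=D(x)$ in which $u$ and $v$ are off. Near the second segment, $D=0$.*
3. *On the balls, $x_1<-\tau/2$, $|f|\le\log N$ and $\|\nabla_\theta f\|\le K_0$, where $K_0=N^{O(1)}$.*

*Proof.* Define $\mathcal X$ by the conditions

$$|\zeta_u|,\ |\zeta_v|,\ |\chi|\le\delta,\qquad \|x\|\le N/2,\qquad |\langle a^0_{[d]},x\rangle|\le3\tau\sqrt n,$$

$$|\zeta_k|\ge\frac1{10N}\quad\text{and}\quad|\langle g_k,x\rangle|\le\frac{3\tau}4\qquad\text{for all }k\ne u,v.$$

*Measure.* The covariance of $Y=(\langle g_u,x\rangle,\langle g_v,x\rangle,x_1)$ has eigenvalues in $[0.97,1.03]$. The first three conditions place $Y$ in a cube of side $2\delta$ around $(\lambda,\lambda,-\tau)$. Its density there is at least $e^{-2\tau^2}=N^{-32}$.

Condition on such a value of $Y$. The mean of $x$ has norm at most $2\tau$. For $k\ne u,v$, the Gaussian $\langle g_k,x\rangle$ has variance in $[0.98,1.01]$. Its mean is at most $0.03(\tau+\delta)/0.97\le\tau/4$ in absolute value. The two conditions on $k$ thus fail with probabilities at most $1/(10N)$ and $N^{-1.9}$. The conditions on $\|x\|$ and $a^0_{[d]}$ fail with probability $o(1)$. So all conditions hold with conditional probability at least $1/2$, which gives the bound on $\gamma(\mathcal X)$.

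*Shifts.* Let $y_u,y_v$ be the first two vectors of the basis dual to $g_u,g_v,e_1$ in their span. They have norm at most $1.1$. The shifts are $\pm\Delta_uy_u\pm\Delta_vy_v$, where

$$\Delta_u=\Delta_v=\frac1{100N}\ \ \text{(first segment)},\qquad \Delta_v=\frac1{100R},\ \ \Delta_u=\frac{\Delta_v}{100R}\ \ \text{(second segment)}.$$

In both cases $\delta\le\alpha\Delta_u/100$, and property 1 holds.

On the balls, $|\chi|\le2\delta$. The values $\zeta_u$ and $\zeta_v$ are within $3\delta$ of $\pm\Delta_u$ and $\pm\Delta_v$. Every other $\zeta_k$ keeps the sign it has at $x$, and $|\zeta_k|\ge1/(20N)$. For property 2, it suffices to show that every $z_k$ has the sign of $\zeta_k$.

Near the first segment, (5) and $|\zeta_k|\le2\tau$ give $\|z\|_\infty\le3\alpha\tau+2\alpha N\|z\|_\infty$. Hence $\|z\|_\infty\le4\alpha\tau$ and

$$|(Br)_k|\le8\alpha^2N\tau\le\frac{\alpha}{1000N}.$$

By (5), the signs agree.

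Near the second segment, $\zeta_k\le-1$ for $k\ne u,v$. We show by induction over layers that only $u$ and $v$ can be active, with $r_u\le2\alpha\Delta_u$ and $r_v\le2\alpha\Delta_v$. The hypothesis for earlier layers gives

$$(Br)_u=0,\qquad |(Br)_v|\le2R\alpha\Delta_u=\frac{\alpha\Delta_v}{50},\qquad |(Br)_k|\le4R\alpha\Delta_v=\frac\alpha{25}.$$

With (5), these bounds give the required signs and complete the induction.

In both cases $\sum_kr_k\le4N\alpha\tau$, so $|f|\le3\tau+1\le\log N$. The bound on $\chi$ gives $x_1<-\tau/2$. Finally, let $D'$ be one of the four patterns. Near the first segment $\|BD'\|\le1/2$. Near the second, $(BD')^3=0$ because at most two neurons are active. So (4) bounds the gradient. ∎

### B.2 Recovering a direction from the four patterns

Let $\xi$ be tangent to $\Theta$, with $\|\xi\|_\infty=1$. A dot denotes the derivative along $\xi$ with the pattern held fixed. For a vector, matrix or affine function, $|\cdot|$ denotes the largest absolute entry or coefficient.

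**Lemma 2.** *There is $\varepsilon=N^{-O(1)}$ for which the following is impossible: for every pair $u,v$ in consecutive layers, some $D$ from Lemma 1 satisfies*

$$|\dot\Phi^{D}|,\ |\dot\Phi^{D+u}|,\ |\dot\Phi^{D+v}|,\ |\dot\Phi^{D+u+v}|\le\varepsilon.$$

*Proof.* Suppose this holds. Write $X\approx Y$ when $|X-Y|\le N^{O(1)}\varepsilon$, with an exponent independent of $\varepsilon$.

Fix a pair and its pattern $D$. Write $z=z^D$, and let $m$ solve $m=c+B^\top Dm$. Then $m_k$ is the sensitivity of $\Phi^D$ to the output of neuron $k$, and it depends on $D$ only through later layers.

Switching on an inactive neuron $k$ changes $\Phi^D$ by $m_kz_k$. Switching on $u$ leaves $m_v$ unchanged. It adds exactly $B_{vu}z_u$ to $z_v$, because no layer lies between them. Therefore

$$\Phi^{D+u}-\Phi^D=m_uz_u,\qquad \Phi^{D+v}-\Phi^D=m_vz_v,$$

$$\Phi^{D+u+v}-\Phi^{D+u}-\Phi^{D+v}+\Phi^D=m_vB_{vu}z_u.$$

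The derivatives of all three right sides are $\approx0$.

In both cases below we check that $1/2\le|m_k|\le2$, that $|z|\le N^{O(1)}$, and that $|z_u|\ge\alpha/N$. The third function is the first times the scalar $m_vB_{vu}/m_u$. By the product rule and these bounds, that scalar has derivative $\approx0$. Hence

$$\dot B_{vu}\approx B_{vu}\Big(\frac{\dot m_u}{m_u}-\frac{\dot m_v}{m_v}\Big),\qquad \dot z_k\approx-\frac{\dot m_k}{m_k}\,z_k\quad(k=u,v).\tag{6}$$

Every entry of $W_l$ with $l\ge2$ equals $B_{vu}$ for some such pair. Every bias and every entry of $W_1$ belongs to a row $[A_k,b_k]$, and every neuron $k$ belongs to some pair.

*Second segment.* Here $D=0$, so $m=c$, $z=Ax+b$ and $\Phi^D=a_{[d]}^\top x$. The part of $A_u$ orthogonal to $e_1$ has norm at least $\alpha/2$. The bounds required above follow.

From $\dot\Phi^D\approx0$ we get $\dot a\approx0$, and so $\dot m\approx0$. Then (6) gives $\dot B_{vu}\approx0$ and $[\dot A_k,\dot b_k]\approx0$. Running over all pairs yields $\|\xi\|_\infty\le N^{O(1)}\varepsilon$.

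*First segment.* All entries of $A$, $b$ and $B$ are at most $\bar\alpha=2\alpha\tau$ in absolute value, and $N^2\bar\alpha=o(1)$. The equations $z=Ax+b+BDz$ and $m=c+B^\top Dm$, together with their derivatives, give

$$|z|\le2\bar\alpha,\quad |\dot z|\le2,\quad |\dot z-(\dot Ax+\dot b)|\le4N\bar\alpha,\quad \tfrac12\le|m_k|\le2,\quad|\dot m|\le3N.$$

Also $|z_u|\ge\alpha/(2\sqrt d)-2N\bar\alpha^2\ge\alpha/N$.

The right sides in (6) are now at most $12N\bar\alpha$. Running over all pairs, every entry of $\dot W_l$ and $\dot b_l$ is at most

$$\varepsilon_1=N^{O(1)}\varepsilon+16N\bar\alpha.$$

For any one of the patterns $D$, this improves the bound on $\dot z$ to $|\dot z|\le2\varepsilon_1$. The identity

$$\dot\Phi^D=\dot a_{[d]}^\top x+\dot c^\top Dz+c^\top D\dot z$$

then gives $|\dot a|\le\varepsilon+2N\bar\alpha+4N\varepsilon_1$. Altogether, $\|\xi\|_\infty\le N^{O(1)}\varepsilon+O(N^2\bar\alpha)$.

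In both cases, a small enough inverse polynomial $\varepsilon$ contradicts $\|\xi\|_\infty=1$. ∎

Each weight is recovered from its own pair of neurons. No error is propagated from layer to layer, which is why the exponent does not depend on $L$.

### B.3 Completing the proof

Take $\varepsilon$ from Lemma 2 and put $\varepsilon_0=\varepsilon\delta/(3N^2)$. Let $\mathcal B$ be the set of inputs with $\|x\|\le N$ that satisfy the bounds in property 3 of Lemma 1 and have $|\langle\xi,\nabla_\theta f\rangle|>\varepsilon_0$. Suppose that

$$\gamma(\mathcal B)<\delta^3N^{-33}/8.$$

Fix a pair $u,v$. Add each of $0,\delta e_1,\dots,\delta e_d$ to each of its four shifts. This gives at most $4N$ vectors $y$, each of norm at most $1/(40N)$. On $\mathcal X$, translation by such a $y$ changes the Gaussian density by a factor of at most $2$. So the set of $x\in\mathcal X$ with some $x+y\in\mathcal B$ has measure at most $8N\gamma(\mathcal B)<\gamma(\mathcal X)$.

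Choose $x\in\mathcal X$ outside this set. For each of the four patterns $D'$, the affine function $\dot\Phi^{D'}$ is at most $\sqrt n\,\varepsilon_0$ in absolute value at the center of its ball and at the $d$ translates of that center by $\delta e_i$. Its slopes are thus at most $2\sqrt n\,\varepsilon_0/\delta$. The center has norm at most $N$, so all its coefficients are at most $\varepsilon$. This holds for every pair, contradicting Lemma 2.

Hence $\gamma(\mathcal B)\ge\delta^3N^{-33}/8$. Since $\|\xi\|\le2N$, we have $\mathcal B\subseteq\mathcal U(\theta,\xi)$ and $\gamma(\mathcal B)\ge1/K$ for a large enough $K=N^{O(1)}$. We also take $K\ge2N/\delta$. Other nonzero $\xi$ follow by scaling, and $\mathcal U(\theta,0)$ contains all these sets. ∎

## C Proof of Theorem 1

We first keep the scales $s_i$ under control. For $i>d$, define the imbalance [24]

$$I_i(w)=a_i^2+\sum_l\big(\|W_l[\cdot,i]\|^2-\|W_l[i,\cdot]\|^2-b_{l,i}^2\big).$$

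Initially $I_i=1+o(1)$. Call $w$ *controlled* if all $s_i>0$, all $|I_i(w)|\le2$, and $\Pi(w)$ is within $1/K$ of the route.

**Lemma 3.** *There is $M=N^{O(1)}$ with the following property. Let $w$ be controlled, $\theta=\Pi(w)$, $G=G(w)$, and $e=\theta-\vartheta$, where $\vartheta\in\Theta$ and $\|e\|\le1$. Then $\|w\|\le M$ and $\mu(\mathcal U(\theta,Ge))\ge1/M$. On that set, $|\langle Ge,\nabla_\theta f\rangle|\ge\|e\|/M$.*

*Moreover, suppose $\|\nabla_\theta f(x;\theta)\|\le K$ and $|\beta|\le1/M$. Then $w^+=w+\beta\nabla_wf(x;w)$ has positive scales, and*

$$|I_i(w^+)-I_i(w)|\le M\beta^2,\tag{7}$$

$$\|\Pi(w^+)-\vartheta\|^2\le\|e\|^2+2\beta\langle Ge,\nabla_\theta f\rangle+M\beta^2.\tag{8}$$

*Proof.* The entry $W_l[i,j]$ of $w$ is $s_j/s_i$ times the corresponding entry of $\theta$, and $b_{l,i}$ is $1/s_i$ times its counterpart.

Suppose the largest scale is $s_i>1$. Then the rows and biases of channel $i$ are no larger than in $\theta$. So $2\ge I_i\ge s_i^2-R^2$.

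Suppose the smallest scale is $s_i<1$. Then the columns of channel $i$ are no larger than in $\theta$. The route never changes the input columns of $W_L$, so row $i$ of $W_L$ has norm at least $\alpha/(2s_i)$. So $-2\le I_i\le1+R^2-\alpha^2/(4s_i^2)$.

Thus $N^{-O(1)}\le s_i\le N^{O(1)}$ for all $i$, and $\|w\|\le N^{O(1)}$. The first two derivatives of $\Pi$ are $N^{O(1)}$ on an inverse-polynomial ball around $w$. The derivative of $\Pi$ in the variables $(W_l,b_l,a_{[d]})$ is diagonal, with entries $s_i/s_j$, $s_i$ or $1$. Hence $G\succeq N^{-O(1)}I$. Proposition 2 and $\mu\ge N^{-\kappa}\gamma$ give the first part.

For every fixed pattern, the network function is invariant under $\Pi$. So $\nabla_wf=\Pi'(w)^\top\nabla_\theta f$, and Taylor's formula gives

$$\Pi(w^+)=\theta+\beta G\nabla_\theta f+E,\qquad\|E\|\le N^{O(1)}\beta^2.$$

This proves (8). Differentiating the invariance under rescaling of channel $i$ gives $\langle\nabla I_i,\nabla_wf\rangle=0$. Since $I_i$ is a diagonal quadratic form with coefficients in $\{0,\pm1\}$, it changes by at most $\|w^+-w\|^2$. This proves (7). ∎

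*Phase $j$* consists of the iterations that aim at $\vartheta_j$. Each phase starts with $\|e\|\le\rho/2$. The route has length at most $4R$, so we may take $J\le20R/\rho$.

For the soft teacher, choose

$$\rho=\frac1K,\qquad\nu=\min\Big\{\frac1{2JM^2},\ \frac{N^{-\kappa-1}}2\Big\}.$$

On a useful input $|f|\le\log N$, so $\mathrm{sig}(f)$ is at least $1/(2N)$ away from $0$ and $1$. Since $\nu\|e\|/\eta\le1/(2N)$, both candidates lie in $[0,1]$. Useful inputs lie outside $\mathcal Q$. This proves the statements about labels.

Other inputs leave $w$ unchanged. A useful input offers $\beta=\pm\nu\|e\|$. By (8), the better sign gives

$$\|e^+\|^2\le(1-2\nu/M+M\nu^2)\|e\|^2\le(1-\nu/M)\|e\|^2.\tag{9}$$

Within a phase, $\|e\|$ therefore never increases, and $\sum\beta^2\le\nu M$. By (7), each imbalance changes by at most $JM^2\nu\le1/2$ over the whole run. By induction, $w^t$ is controlled for all $t$.

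By (9), each phase $j<J$ contains at most $2M/\nu$ useful iterations. Let $U$ be the number of useful iterations before time $T$. Then

$$\|\Pi(w^T)-\theta_2\|^2\le4R^2\exp(2J-U\nu/M).$$

Indeed, this is trivial when the exponent is nonnegative. Otherwise it follows from (9) in the last phase.

Each iteration is useful with conditional probability at least $1/M$. Hence

$$\mathbb E\,e^{-U\nu/M}\le\Big(1-\frac{1-e^{-\nu/M}}M\Big)^T\le e^{-T\nu/(2M^2)}.$$

Finally, $(BD)^L=0$ for every pattern. For $x\in\mathcal Q$, the map $\theta\mapsto f(x;\theta)$ is continuous and piecewise polynomial. By (4), it is $N^{O(L)}$-Lipschitz on $\|\theta\|\le R$. Since $f(\cdot;\theta_2)=F$ on $\mathcal Q$,

$$\mathbb E\sup_{\mathcal Q}|f(\cdot;w^T)-F|^2\le\exp\Big(O(L\log N)+2J-\frac{T\nu}{2M^2}\Big).$$

All of $L$, $J$, $M$ and $1/\nu$ are $N^{O(1)}$. ∎

## D Proof of Theorem 2

Take $\rho=\epsilon/K$, and choose $C$ so that $N^C\ge\max\{100NM^2R,\ 8MK^2\}$. The assumptions on $\eta$ and $T$ then give

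$$TM\eta^2\le2N^CM\eta\le\rho^2/4.\tag{10}$$

Except with probability $Te^{-N}$, all $T$ inputs have norm at most $N$. For such inputs, the last assertion of Proposition 2 makes Lemma 3 applicable at every controlled $w^t$.

The two labels give $\beta=\eta(1-\mathrm{sig}(f))>0$ and $\beta=-\eta\,\mathrm{sig}(f)<0$. One of them makes the linear term in (8) nonpositive. So the greedy label always achieves

$$\|e^+\|^2\le\|e\|^2+M\eta^2.$$

By (7), (10) and induction, $\|e\|^2\le\rho^2/2$ throughout each phase, and $w^t$ stays controlled until time $T$.

In a phase $j<J$ we have $\|e\|>\rho/4$. On a useful input, both labels give $|\beta|\ge\eta/(2N)$. The greedy label then achieves

$$\|e^+\|^2\le\|e\|^2+M\eta^2-\frac{\eta\rho}{4NM}.$$

Summing over the phase and using (10), it contains at most $2NM\rho/\eta$ useful iterations. All phases before the last contain at most $40NMR/\eta<T/(2M)$ in total.

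Each iteration is useful with conditional probability at least $1/M$. For this count, declare every iteration after an input of norm above $N$ to be useful. By the Chernoff bound, there are at least $T/(2M)$ useful iterations, except with probability $e^{-T/(8M)}\le e^{-N}$.

Outside the two exceptional events, the last phase has been reached, so $\|\Pi(w^T)-\theta_2\|\le\rho$. The gradient is at most $K$ on this ball, and the error on $\mathcal Q$ is at most $K\rho=\epsilon$. Lemma 3 bounds $\|w^T\|$. ∎

## E Proofs of the Corollaries and Remark 1

**Corollary 1.** Encode truth values as $\pm1$ and number the gates in topological order. Gate $k$ computes

$$\max(p_k,p_k')=p_k+\mathrm{ReLU}(p_k'-p_k),$$

where $p_k$ and $p_k'$ are inputs or earlier gates, possibly negated.

Assign a linear form $\ell$ in the channels to each wire. Input $i$ gets $h_i$, negation changes the sign, and gate $k$ gets $\ell_k=\ell_{p_k}+h_{d+k}$. Place gate $k$ in channel $d+k$ of the target, at the layer given by its depth, with weight row $\ell_{p_k'}-\ell_{p_k}$. Set all other rows and all biases to zero. Choose the readout so that $F$ is the form of the output wire. Every form has coefficients in $\{0,\pm1\}$. So $F$ is a target, and it equals the circuit on $\{\pm1\}^d$.

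To bound the gain, let $z=\xi+B^FDz$ with $\|\xi\|_\infty\le1$ and $0\le D\le I$. Neurons that are not gates have $z_v=\xi_v$. Let $\omega$ be the vector with entry $D_kz_k$ in channel $d+k$ for each gate $k$, and zeros elsewhere. Then

$$z_k=\ell_{p_k'}(\omega)-\ell_{p_k}(\omega)+\xi_k',\qquad|\xi_k'|\le3N,$$

and consequently

$$\ell_k(\omega)=(1-D_k)\,\ell_{p_k}(\omega)+D_k\,\ell_{p_k'}(\omega)+D_k\xi_k'.$$

The input forms vanish on $\omega$, so induction gives $|\ell_k(\omega)|\le3Nk$. Hence $\|z\|_\infty\le9N^2$ and $\Gamma(F)\le9N^{5/2}\le N^3$. Apply Proposition 1 and Theorem 2 with $\epsilon=1/2$ and $\eta=N^{-2C}/4$.

For a family in P/poly we can take $N$ polynomial in $d$, and then $d\ge C_0\log N$ for large $d$. Conversely, a successful run produces a network of polynomial size and norm that classifies the cube with margin $1/2$. On the cube, its output is $2^{\mathrm{poly}(d)}$-Lipschitz in the weights. Rounding the weights to polynomially many bits therefore preserves all signs. The rounded network can be evaluated by a circuit of polynomial size. ∎

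**Corollary 2.** If one-way functions exist, there is a keyed family of Boolean functions with polynomial-size circuits that no polynomial-time oracle algorithm distinguishes from a random function [29, 30]. Corollary 1 teaches each member.

Suppose a black-box teacher and learner succeeded on this family. Run them with the oracle, within their polynomial time bound, and test the resulting predictor on $d$ fresh uniform points. Accept if the agreement is at least $0.505$. For a member of the family, this test accepts with probability at least $1/2-o(1)$. For a random function it accepts with probability $o(1)$, because with high probability the test points are distinct and were never queried. This contradicts pseudorandomness. ∎

**Remark 1.** The proofs use only two properties of $\mu$: the tail bound, and an inverse-polynomial lower bound on the mass of the sets in Proposition 2.

Goldberg and Jerrum [31] show that a class with $k$ real parameters has VC dimension $O(kt)$ if membership can be decided with $t$ arithmetic operations and comparisons. The class of all sets $\mathcal U(\theta,\xi)$ therefore has VC dimension $N^{O(1)}$. By uniform convergence [32], a pool of at least $N^C$ points, with $C$ large, matches all their probabilities to within $N^{-\kappa}/(2K)$, except with probability $1/(2N)$.

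A pool of at most $e^{N/2}$ points contains no point of norm above $N$, except with probability $e^{-N/2}$. On these two events, both proofs apply to uniform sampling from the pool, with $M$ doubled. ∎
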